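# Robust estimation of additive projections: how far robust backfitting can go

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the regression function is not additive, least squares backfitting still has a clear target: the closest additive function in $L_2$. The robust backfitting of Boente, Martínez and Salibián-Barrera was shown to be Fisher consistent under additivity. We determine what it costs to keep both robustness and the projection.

For normal scale mixture errors and bounded interactions, a loss with bounded score that targets the projection exists if and only if a logarithmic integral of the error characteristic function converges. Normal errors fail this condition. For standard normal errors, a uniform design and a small fraction $\epsilon$ of outlying responses that dominates the sampling error, we find the minimax error with its constant. With a Hölder additive part and a bounded interaction it is asymptotic to $2\epsilon\sqrt{\log(1/\epsilon)/\log\log(1/\epsilon)}$, against $\epsilon\sqrt{\pi/2}$ under additivity. Smoothness turns this loss into a dependence on the dimension. For Lipschitz functions of $d$ covariates, with $\epsilon=n^{-a}$, $0<a<1/3$ and $n\to\infty$, the minimax error is $\epsilon\{\sqrt{ad/(1-a)}+O(1)\}$, even for a single additive component.

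**Keywords:** Fisher consistency; Gross-error model; Minimax bias; Misspecified additive models

## 1 Introduction

Let a response $Y$ depend on covariates $\mathbf X=(X_1,\dots,X_d)^{\mathrm T}$, $d\ge2$, through

$$Y=g_0(\mathbf X)+U, \tag{1}$$

where the error $U$ is symmetric and independent of $\mathbf X$. Denote by $\mathcal M$ the space of additive functions $\mu+\sum_j m_j(x_j)$ with centred, square integrable components. In practice additivity is an approximation, and we have

$$g_0=\Pi g_0+r_0,\qquad \Pi g_0\in\mathcal M,\qquad \mathbb E\{r_0(\mathbf X)\mid X_j\}=0,\quad 1\le j\le d. \tag{2}$$

We call $\Pi g_0$ the *additive projection* and $r_0$ the *interaction*. Least squares methods tolerate the interaction. Under regularity conditions, population backfitting converges to $\Pi g_0$ (Breiman and Friedman, 1985). Moreover, a smooth $\Pi g_0$ can be estimated at the univariate rate when $r_0$ is merely bounded (Stone, 1985).

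To resist outlying responses, Boente, Martínez and Salibián-Barrera (2017) replace the square by a loss $\rho$ with bounded derivative $\psi$. They prove Fisher consistency when $r_0=0$, and they point out that the projection interpretation is lost. The robust estimators of Boente and Martínez (2017, 2023) are also studied under a correctly specified model. This leaves open whether the projection is lost through the choice of $\rho$ or through robustness itself.

General results give only a partial answer. Suppose that the errors are standard normal and that a fraction $\epsilon$ of the responses is contaminated. Two-point arguments (Huber, 1964; Chen *et al.*, 2018) show that an error of order $\epsilon$ is unavoidable, while truncating the responses gives order $\epsilon\sqrt{\log(1/\epsilon)}$. The closest work that we know is that of Jung and Gao (2026). They find the rate $\epsilon^{1-\Theta(1/\log\log(1/\epsilon))}$ for estimating a contaminated normal location mixture in Hellinger distance. They too use Hermite expansions, moment matching and restricted-range inequalities, but their target is a density and their model has no covariates.

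In this paper, we first characterize the normal scale mixtures for which Fisher consistency extends to $\Pi g_0$. For normal errors it does not, and we show that neither order above is the right one. The minimax error is asymptotic to

$$B(\epsilon)=2\epsilon\sqrt{L/\log L},\qquad L=\log(1/\epsilon). \tag{3}$$

A suitable convex loss gives the robust backfitting functional a bias of at most this size. For small interactions, we obtain a sequence of exact minimax constants that starts with Huber's constant for the median. Finally, for smooth $g_0$, we prove that every estimator of a single component has a worst-case error of order at least $\epsilon\sqrt d$ when $\epsilon=n^{-a}$ dominates the sampling error. The leading constant is sharp for Hölder exponents up to one. The minimax results assume a uniform design, a known error scale and a known $\epsilon$.

Section 2 treats the robust backfitting functional and Section 3 treats arbitrary estimators. The proofs are in the Appendix.

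## 2 The robust backfitting functional

We absorb the scale parameter into the loss. The robust backfitting functional minimizes

$$\Upsilon(m)=\mathbb E\{\rho(Y-m(\mathbf X))-\rho(Y)\},\qquad m\in\mathcal M.$$

Subtracting $\rho(Y)$ makes $\Upsilon$ finite for every Lipschitz $\rho$. Throughout, $Z$ is standard normal with density $\varphi$, and $\|\cdot\|$ applied to a function of $\mathbf x$ is the $L_2(P_{\mathbf X})$ norm. We use two assumptions.

**E** The error is $U=VZ$, where $V>0$ is independent of $Z$. Its density is $f$ and its characteristic function is $\widehat f$.

**R** The loss $\rho$ is even, non-constant and non-decreasing on $[0,\infty)$, with $\rho(0)=0$. Its derivative $\psi$ is bounded and continuous.

Under **R**, a minimizer satisfies the first order conditions of Boente *et al.* (2017, Theorem 2.2),

$$\mathbb E\{\psi(Y-m(\mathbf X))\mid X_j\}=0,\qquad 1\le j\le d. \tag{4}$$

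Whether these can be made to select $\Pi g_0$ depends on

$$I(f)=\int_1^\infty\frac{-\log\widehat f(t)}{t^2}\,dt .$$

**Theorem 2.1.** *Assume (1) and **E**, and let $M>0$.*

*a) If $I(f)<\infty$, there is a loss satisfying **R**, with $\psi$ strictly increasing, that has the following property. For every law of $\mathbf X$ and every $g_0$ of the form (2) with $|r_0|\le M$, the unique minimizer of $\Upsilon$ is $\Pi g_0$.*

*b) If $I(f)=\infty$, let $\mathbf X$ be uniform on $[0,1]^d$ and let $\rho$ be any loss satisfying **R**. Then there is a $g_0$ with $|g_0|\le M$ and $\Pi g_0=0$ for which no constant function solves (4).*

**Remark 2.1.** Assumption **E** implies the error assumption of Boente *et al.* (2017), and the loss in a) meets the hypotheses of their descent theorem. Part a) covers Laplace errors and symmetric stable errors of index below one. Part b) covers normal, logistic, Student and Cauchy errors. For these laws every loss satisfying **R**, convex or not, turns some pure interaction into spurious main effects.

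### 2.1 A convex loss for contaminated normal errors

From now on we use the gross-error model

$$Y\mid\mathbf X=\mathbf x\ \sim\ (1-\epsilon)N(g_0(\mathbf x),1)+\epsilon Q_{\mathbf x}, \tag{5}$$

where the probability kernel $Q$ is arbitrary. Let $z_1,\dots,z_k$ and $\lambda_1,\dots,\lambda_k$ be the nodes and weights of the $k$-point Gauss quadrature rule for $\varphi$. Define the even convex loss

$$\rho_k(y)=\sum_{i=1}^k\frac{\lambda_i}{2\varphi(z_i)}\,\bigl(|y-z_i|-|z_i|\bigr).$$

It resembles the composite quantile losses of Zou and Yuan (2008), with fixed offsets, and $k=1$ gives median regression. Let $k_\epsilon$ be the least odd integer above $\{1+(\log L)^{-1/2}\}L/\log L$.

**Theorem 2.2.** *Let $\mathbf X$ have any law. Assume (2) and (5), with $|g_0|\le M$ and $|\Pi g_0|\le M$, and take $\rho=\rho_{k_\epsilon}$. Every minimizer $m$ of $\Upsilon$ over $\{m\in\mathcal M:|m|\le M\}$ satisfies*

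$$\|m-\Pi g_0\|\le(1+o(1))\,B(\epsilon)\qquad\text{as }\epsilon\to0,$$

*where the $o(1)$ term depends only on $\epsilon$ and $M$.*

## 3 The sample version: minimax bounds

Let $\mathbf X$ be uniform on $[0,1]^d$, and suppose that we observe $n$ independent pairs from (5). For a class $\mathcal G$ of regression functions, put

$$R_n(\mathcal G,\epsilon)=\inf_{\widehat g}\ \sup_{g_0\in\mathcal G,\ Q}\ \bigl(\mathbb E\|\widehat g-\Pi g_0\|^2\bigr)^{1/2}.$$

Let $\mathcal C_\beta$ be the unit ball of the Hölder space of order $\beta>0$. For $\beta\le1$ we take this to mean $|g|\le1$ and $|g(\mathbf x)-g(\mathbf x')|\le|\mathbf x-\mathbf x'|^\beta$. Let

$$\mathcal A_\beta(r)=\{g:\ \Pi g\in\mathcal C_\beta,\ |g-\Pi g|\le r\}.$$

The constants in our results come from an extremal problem. For odd $N$, define

$$S_N=\max\bigl\{\mathbb E[Zp(Z)]:\ p\text{ a polynomial of degree at most }N,\ \mathbb E|p(Z)|=1\bigr\}.$$

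**Proposition 3.1.** *The maximum is attained at an odd polynomial $p_N$. The score $\psi_N=S_N\operatorname{sign}(p_N)$ satisfies $\mathbb E\psi_N(u+Z)=u+O(|u|^{N+2})$. Moreover, $S_1=\sqrt{\pi/2}$ and $S_N=\sqrt{2N}+O(1)$.*

We first consider interactions that are only bounded. The condition on $n$ below says that $\epsilon$ dominates the univariate rate $n^{-\beta/(2\beta+1)}$.

**Theorem 3.1.** *Fix $d\ge2$ and $0<\beta\le1$. Let $\epsilon\to0$ and $n\epsilon^{2+1/\beta}\to\infty$.*

*a) For every fixed $r>0$, $R_n(\mathcal A_\beta(r),\epsilon)\sim B(\epsilon)$.*

*b) Fix an odd $N$. Let $r\ge0$ vary so that $r^{N+2}=o(\epsilon)$ and, if $N\ge3$, $\epsilon=o(r^N)$. Then $R_n(\mathcal A_\beta(r),\epsilon)\sim S_N\,\epsilon$.*

*The lower bounds need no condition on $n$, and they hold for the first additive component alone.*

**Remark 3.1.** Huber's constant $S_1\approx1.25$ remains valid for interactions of size $o(\epsilon^{1/3})$. The next constant is $S_3=S_1/(2e^{-c^2/2}-1)\approx1.95$, where $c\approx0.63$ solves $2(1-c^2)e^{-c^2/2}=1$. Its score is $S_3\operatorname{sign}\{y(y^2-c^2)\}$.

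The conditional median in (5) is within $(S_1+o(1))\epsilon$ of $g_0$ at every point. Hence the larger errors in Theorem 3.1 are not due to a lack of identifiability. They arise because no finite sample resolves every bounded interaction. The next theorem shows that the effect persists when $g_0$ itself is smooth.

**Theorem 3.2.** *Fix $d\ge2$, $\beta>0$ and $0<a<\beta/(2\beta+1)$. Put $\epsilon=n^{-a}$ and $\gamma=a/\{2\beta(1-a)\}$, and let $N$ be odd.*

*a) If $N=1$ or $N<\gamma d$, then $\liminf_n R_n(\mathcal C_\beta,\epsilon)/\epsilon\ge S_N$. This holds for the first additive component alone.*

*b) If $\beta\le1$ and $N+1>\gamma(d+1)$, then $\limsup_n R_n(\mathcal C_\beta,\epsilon)/\epsilon\le S_N$.*

*Consequently, for $\beta\le1$, the lower and upper limits are both*

$$\sqrt{\frac{a\,d}{\beta(1-a)}}+O(1),$$

*where the remainder is bounded by an absolute constant.*

**Remark 3.2.** For additive $g_0$ the limit is $S_1$ in every dimension, by Theorem 3.1 b) with $r=0$. The growth in $d$ is therefore caused by the interaction. It is slow at first. For $\beta=1$ and $a=1/4$, the limit is $S_1$ when $d\le10$ and $S_3$ when $19\le d\le22$. For $\beta>1$ and $a<1/3$, the upper bound for Lipschitz functions shows that the order $\sqrt d$ is still exact, but we do not determine the leading constant.

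**Remark 3.3.** The duality between scores and least favourable priors follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). Moment matching priors go back to Lepski *et al.* (1999). Cellwise mixtures, and corrections based on close pairs of observations, are familiar from the estimation of nonlinear functionals (Robins *et al.*, 2008, 2009). Here the pairs serve a different purpose: a product of two small quantities can be estimated with a contamination bias of $o(\epsilon)$.

## A Appendix: Proofs

For a score $\psi$, write $h(u)=\mathbb E\psi(u+U)$. This is the derivative of $\Lambda(u)=\mathbb E\{\rho(u+U)-\rho(U)\}$. Constants $C$ may change from line to line.

**Proof of Theorem 2.1.** Both parts adapt the classical arguments for the Denjoy–Carleman theorem (see Hörmander, 1990, Section 1.3).

The function $\widehat f(t)=\mathbb Ee^{-V^2t^2/2}$ decreases strictly from 1 to 0 on $[0,\infty)$. Define $t_k>0$ by $\widehat f(t_k)=e^{-k}$. Since
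$$\sum_{k\ge1}1/t_k=\int_0^\infty\lfloor-\log\widehat f(t)\rfloor\, t^{-2}\,dt,$$
we have $I(f)<\infty$ if and only if $\sum 1/t_k<\infty$.

(a) Put $q_1=q_2=t_1/(2e)$ and $q_{k+2}=t_k/(2e)$, and let $A=\sum_l1/q_l$ and $P_j=q_1\cdots q_j$. Convolve the indicator of $[-M-A,M+A]$ with all the uniform densities on $[-1/q_l,1/q_l]$. The resulting function $\zeta$ equals one on $[-M,M]$, vanishes outside $[-M-2A,M+2A]$, and satisfies $|\zeta^{(i)}|\le P_i$.

Let $\mathcal E$ be the space of bounded holomorphic functions on the disc $|z|<\varrho=M+3A$ that are even and real on the real axis. Take $F\in\mathcal E$ with $\|F\|_\infty\le1$. Since $(q_l)$ is non-decreasing, we have $l\le Aq_l$ and $P_iP_{j-i}\le P_j$. Cauchy's estimate gives $|F^{(i)}|\le i!/A^i\le P_i$ on the support of $\zeta$. Hence $|(\zeta F)^{(j)}|\le2^jP_j$.

Taking $j=k+2$ with $k=\lfloor-\log\widehat f(t)\rfloor$, we get
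$$|\widehat{\zeta F}(t)|\le C2^jP_j|t|^{-j}\le Ct^{-2}e^{-k}\le Ct^{-2}\widehat f(t).$$
Thus $\widehat{\zeta F}/\widehat f$ is integrable. By Fourier inversion, for every $F\in\mathcal E$ there is an even real function $v_0$ with $\|v_0\|_\infty\le C_0\|F\|_\infty$ and $v_0*f=F$ on $[-M,M]$.

We next make the support compact. Under **E**, $f$ is holomorphic on $\{\operatorname{Re}z^2>0\}$, where $|f(z)|\le f(\sqrt{\operatorname{Re}z^2})$. Therefore $|f(y-z)|\le f(y/2)$ for $|z|<\varrho$ and real $|y|\ge4\varrho$. Choose $R\ge4\varrho$ with $C_0\int_{|y|>R}f(y/2)\,dy\le1/2$, and set
$$F_1(z)=\int_{|y|>R}v_0(y)f(y-z)\,dy .$$
Then $F_1\in\mathcal E$, $\|F_1\|_\infty\le\|F\|_\infty/2$, and $F=(v_0\mathbb I_{[-R,R]})*f+F_1$ on $[-M,M]$. Iterating gives an even $v$ supported in $[-R,R]$, with $\|v\|_\infty\le2C_0\|F\|_\infty$ and $v*f=F$ on $[-M,M]$.

Apply this to $F(z)=1-\mathbb E\exp\{-(z+U)^2/T^2\}$. By dominated convergence, $\|F\|_\infty\to0$ as $T\to\infty$. For large $T$, the function $e^{-y^2/T^2}+v(y)$ is therefore positive. It is also even and integrable, and its convolution with $f$ equals one on $[-M,M]$. Its odd primitive $\psi$ is bounded, continuous and strictly increasing, and $h(u)=u$ for $|u|\le M$. Put $\rho(y)=\int_0^y\psi$.

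Up to a constant, $\Upsilon(m)=\mathbb E\Lambda(r_0+\delta)$, where $\delta=\Pi g_0-m$. Strict convexity gives $\Lambda(r_0+\delta)\ge\Lambda(r_0)+r_0\delta$, with equality only where $\delta=0$. Since $\mathbb E(r_0\delta)=0$, part (a) follows.

(b) Normalize $\|\psi\|_\infty=1$. As $f$ is strictly decreasing in $|y|$,
$$h(u)=\int_0^\infty\psi(y)\{f(y-u)-f(y+u)\}\,dy>0\qquad\text{for }u>0 .$$
We claim that $h$ is not linear on $[-M,M]$. Suppose that $G(u)=h(u)-\kappa u$ vanishes there, so that $\kappa>0$. For $1\le l\le J$, put
$$j=2^l,\quad a_l=\min(M,e^{-5}j/t_{16j}),\quad b_l=M+\sum_{i=l}^Ja_i,\quad E_l=\sup_{|u|\le b_l}|G(u)|,$$
with $b_{J+1}=M$ and $E_{J+1}=0$.

Let $s=4\sqrt j/t_{16j}$, and split $h=h_1+h_2$ according to whether $V\ge s$ or $V<s$. Since $\int|\varphi^{(j)}|\le\sqrt{j!}$,
$$|h_1^{(j)}|\le\sqrt{j!}\,s^{-j},\qquad |h_2|\le\mathbb P(V<s)\le e^{8j}\widehat f(t_{16j})=e^{-8j}.$$

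For $x\in[b_{l+1},b_l]$, interpolate at the $j$ points $b_{l+1}-ia_l/j$, $0\le i<j$. These lie within $2a_l$ of $x$, so the Lagrange coefficients at $x$ have absolute sum at most $(4j)^{j-1}/(j-1)!\le e^{3j}$. The interpolation remainder of $G$ equals that of $h$, and is at most
$$(2a_l/s)^j/\sqrt{j!}+2e^{3j}e^{-8j}\le3e^{-5j}.$$
As $G$ is odd, we obtain $e^{3j}E_l\le e^{6j}E_{l+1}+3e^{-2j}$. Summing over $l$ gives $E_1\le1$. By Cauchy condensation, $b_1\to\infty$ as $J\to\infty$. Hence $G$ is bounded on $\mathbb R$, which contradicts $\kappa>0$.

Now choose $u\in(0,M)$ with $Mh(u)\ne uh(M)$, and let $g_0(\mathbf x)=p(x_1)q(x_2)$. Here $p$ takes the values $1,0,-1$ on three equal intervals, while $q$ equals $u$ on a set of length $M/(M+u)$ and $-M$ elsewhere. Then $\Pi g_0=0$. If a constant $c$ solves (4) for $j=1$, the interval where $p=0$ forces $c=0$. The interval where $p=1$ then forces $Mh(u)=uh(M)$, a contradiction. □

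From here on $U=Z$. Let $H_j$ be the Hermite polynomials, with $\mathbb EH_j(Z)^2=j!$, so that
$$\varphi(y-u)=\varphi(y)\sum_{j\ge0}u^jH_j(y)/j! . \tag{A.1}$$
For bounded $\psi$ it follows that
$$h(u)=\sum_{j\ge0}c_ju^j,\qquad c_j=\mathbb E\{\psi(Z)H_j(Z)\}/j!,\qquad |c_j|\le\|\psi\|_\infty/\sqrt{j!}. \tag{A.2}$$
For $k=k_\epsilon$, Stirling's formula gives $\frac12\log(2k)!=L+(1+o(1))L/\sqrt{\log L}$. Suppose that $\|\psi\|_\infty=O(\sqrt k)$ and that $h(u)-u$ has a zero of order at least $2k$ at the origin. Then (A.2) yields, for each fixed $M$,
$$\sup_{|u|\le M}|h(u)-u|=o(\epsilon). \tag{A.3}$$

**Proof of Theorem 2.2.** For $\psi=\rho_k'$ we have $h(0)=0$ and
$$h'(u)=\sum_i\lambda_i\frac{\varphi(z_i-u)}{\varphi(z_i)}=\sum_j\frac{u^j}{j!}\sum_i\lambda_iH_j(z_i)=1+O(u^{2k}),$$
because the quadrature rule is exact in degrees below $2k$.

We bound $\Gamma_k=\|\psi\|_\infty=\sqrt{\pi/2}\sum_i\lambda_ie^{z_i^2/2}$ using two standard facts. The nodes satisfy $z_i^2\le4k$, and the quadrature error formula gives $\sum_i\lambda_iz_i^{2j}\le\mathbb EZ^{2j}$ for all $j$. Let $J=\lceil2k+k^{2/3}\rceil$. A Poisson variable with mean $z_i^2/2$ exceeds $J$ with probability at most $2k^{-1/3}$. Hence
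$$\Gamma_k\le(1+o(1))\sqrt{\frac\pi2}\sum_{j\le J}\frac{\mathbb EZ^{2j}}{2^jj!}=(1+o(1))\sqrt{\frac\pi2}\sum_{j\le J}\binom{2j}{j}4^{-j}=(2+o(1))\sqrt k .$$

Put $\delta=m-\Pi g_0$. The function $m-s\delta$ is feasible for $0\le s\le1$. The right derivative of $\Upsilon(m-s\delta)$ at $s=0$ is therefore non-negative, which implies
$$0\le(1-\epsilon)\,\mathbb E\{h(g_0-m)\delta\}+\epsilon\Gamma_k\|\delta\|.$$
Since $g_0-m=r_0-\delta$ is bounded by $2M$, (A.3) shows that the expectation is at most $-\|\delta\|^2+o(\epsilon)\|\delta\|$. Thus $\|\delta\|\le\epsilon\Gamma_k/(1-\epsilon)+o(\epsilon)$. □

**Proof of Proposition 3.1.** Passing to the odd part of $p$ preserves $\mathbb E[Zp(Z)]$ and does not increase $\mathbb E|p(Z)|$. So an odd maximizer exists, and $S_1=1/\mathbb E|Z|$.

By the Hahn–Banach theorem, some $\psi$ with $\|\psi\|_\infty=S_N$ satisfies $\mathbb E[\psi(Z)p(Z)]=\mathbb E[Zp(Z)]$ whenever $\deg p\le N$. Taking $p=p_N$ forces $\psi=\psi_N$ almost everywhere. In (A.2) we then have $c_1=1$ and $c_j=0$ for the other $j\le N$. Also $c_{N+1}=0$, because $\psi_N$ is odd.

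Let $l=\lceil\sqrt N\rceil$. For the lower bound on $S_N$, let $N$ be large, $k=(N-1)/2$ and $q=\sum_{j=k-l+1}^kH_j/\sqrt{j!}$. The three-term recurrence gives
$$S_N\ge\frac{\mathbb E[Zq(Z)^2]}{\mathbb Eq(Z)^2}\ge\frac{2(l-1)\sqrt{k-l}}{l}=\sqrt{2N}-O(1).$$

For the upper bound we use a restricted-range inequality (Levin and Lubinsky, 2001, Chapter 4), whose short proof we include. If $t$ is an integer and $\deg P\le t-2$, then
$$\int_{|x|>\sqrt{2t}}|P|\varphi\le\int_{|x|\le\sqrt{2t}}|P|\varphi. \tag{A.4}$$
Put $x(z)=\sqrt{t/2}\,(z+1/z)$ and $E(z)=z^te^{-t(1+z^2)/2}$. On the unit circle $|E|=e^{-x^2/2}$. At $z=\pm e^{-s}$, $s>0$, we have $|E|\ge e^{-x^2/2}$, since $2s\le\sinh2s$. The function $G=E\,P(x)\,x'$ is entire. The Fejér–Riesz inequality $\int_{-1}^1|G|\le\frac12\int_0^{2\pi}|G(e^{i\theta})|\,d\theta$ now gives (A.4).

Take $P(x)=x^lp_N(x)$ and $t=N+l+2$. Then $\mathbb E\{|Z|^l|p_N(Z)|\}\le2(2t)^{l/2}$. Jensen's inequality for the probability density $|p_N|\varphi$ gives $S_N\le2^{1/l}\sqrt{2t}=\sqrt{2N}+O(1)$. □

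The lower bounds rest on the following lemma, in which $\|\nu\|$ denotes total variation norm.

**Lemma A.1.** *Let $N$ be odd and $0<r\le1$. Put $C_N=90^N\sqrt{N!}$ and $\omega=2\cdot90^Nr^{N+1}/\sqrt{N!}$. There is an odd signed measure $\nu$ on $[-r,r]$, with moments $m_j$, such that $m_1=S_N$, $\sup_j|m_j|\le C_N$, $\|\nu\|\le C_Nr^{-N}$, and*
$$\int\Bigl|\int\varphi(y-vu)\,\nu(du)\Bigr|\,dy\le1+\omega,\qquad0\le v\le1 .$$

*Proof.* Prescribe $m_j=\mathbb E\{p_N(Z)H_j(Z)\}$ for $0\le j\le2N$. These numbers vanish for even $j$ and for $j>N$.

Gaussian hypercontractivity states that $\|p\|_{L_4(\varphi)}\le3^{N/2}\|p\|_{L_2(\varphi)}$ when $\deg p\le N$. With Hölder's inequality, it gives $\|p_N\|_{L_2(\varphi)}\le3^N$. Hence $|m_j|\le3^N\sqrt{N!}$ for $j\le N$.

Let $\nu$ be the unique measure on the points $ri/N$, $|i|\le N$, with these moments. By uniqueness it is odd. In the variable $u/r$, the absolute coefficients of all the Lagrange polynomials for these points add up to at most
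$$\sum_{|i|\le N}\frac{(2N)^{2N}}{(N+i)!\,(N-i)!}\le(2e)^{2N}.$$
Since $3(2e)^2<90$, we get $\|\nu\|\le C_Nr^{-N}$. It follows that $|m_j|\le C_Nr^{j-N}$ for $j>2N$.

By (A.1), the inner integral in the statement is $\varphi(y)\sum_jv^jm_jH_j(y)/j!$. The terms of this series with $j\le N$ add up to $\mathbb Ep_N(vy+\sqrt{1-v^2}\,Z)$, whose $L_1(\varphi)$ norm is at most one. The other terms have total norm at most $\sum_{j>2N}C_Nr^{j-N}/\sqrt{j!}\le\omega$. □

**Proof of the lower bounds in Theorems 3.1 and 3.2.** Fix a smooth function $\chi$ of $x_1$ with mean zero and $|\chi|\le1$. Its norm can be taken arbitrarily close to one. We use the following elementary bound. If two laws are at total variation distance $\tau$, then every statistic $\widehat T$ satisfies
$$\tfrac12\bigl\{\mathbb E_+(\widehat T-\theta)^2+\mathbb E_-(\widehat T+\theta)^2\bigr\}\ge\theta^2(1-\tau). \tag{A.5}$$
We apply it to $T(g)=\int g\chi$, which depends only on the first component of $\Pi g$ and is 1-Lipschitz in that component.

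*Step 1: the contamination.* Suppose that two densities have difference $D$, with $\int|D|\le2\epsilon$. Following Huber (1964), define densities $q^\pm$ by
$$\epsilon q^{\pm}=(1-\epsilon)D_{\mp}+\alpha\varphi,\qquad \alpha=\epsilon-(1-\epsilon)\int D_+\in[0,\epsilon], \tag{A.6}$$
where $D_\pm$ are the positive and negative parts of $D$. Contaminating the first density by $q^+$ and the second by $q^-$ makes them equal.

Apply this at each $\mathbf x$ to the additive functions $\pm S_1\epsilon\chi$. Their conditional densities are within $2\epsilon$ in $L_1$. This proves both lower bounds for $N=1$.

*Step 2: the priors.* Take $\nu$ from Lemma A.1, with a radius and a degree such that $\epsilon\|\nu\|\le1/2$. Put $\pi=|\nu|/\|\nu\|$ and $t=\epsilon/(1+\omega)$.

Divide the cube into $J^d$ equal cells $c$ with centres $\mathbf x_c$. Let $W:[0,1]^d\to[0,1]$, and let $W_c$ be its copy rescaled to $c$. Define
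$$g^\pm=\sum_c\xi_cW_c,\qquad \xi_c\sim\pi\pm t\chi(\mathbf x_c)\nu\quad\text{independently}.$$
These are probability laws, and $\mathbb E\xi_c=\pm tS_N\chi(\mathbf x_c)$. At $\mathbf x\in c$, the two prior-averaged densities of a clean response differ by
$$D_{\mathbf x}(y)=2t\chi(\mathbf x_c)\int\varphi(y-W_c(\mathbf x)u)\,\nu(du).$$
Lemma A.1 gives $\int|D_{\mathbf x}|\le2\epsilon$. Choose the non-random contaminations $q^\pm_{\mathbf x}$ by (A.6). Given the design, different cells are independent. A cell with at most one design point has the same law under both priors.

*Step 3: Theorem 3.1.* Use the radius $r'=\min(r,1)/2$ and $W=1$. In b), with $N\ge3$ fixed, the hypotheses give $\epsilon\|\nu\|\to0$ and $\omega\to0$. In a), take $N=2\lfloor L/\log L\rfloor-1$. Then $\omega\to0$, $\epsilon S_N\sim B(\epsilon)$, and
$$\log\|\nu\|\le L-\frac{L\log\log L}{\log L}+O\Bigl(\frac L{\log L}\Bigr),$$
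so again $\epsilon\|\nu\|\to0$.

Fix a small $\epsilon$ and any $n$, and let $J\to\infty$. Each of the $dJ$ coordinate slices contains $J^{d-1}$ cells. Hoeffding's inequality therefore shows that $\Pi g^\pm\to\pm tS_N\chi$ uniformly, in probability.

Replace $g^\pm$ by $g^\pm-\Pi g^\pm\pm tS_N\chi$. The new projection is exactly $\pm tS_N\chi$, which lies in $\mathcal C_\beta$ for small $\epsilon$. Since $tS_N\le tr'\|\nu\|\le r'/2$, the new interaction is bounded by $r$ with probability tending to one. Condition on that event.

These changes alter the law of the sample by $o(1)$ in total variation. With probability tending to one, the design points lie in distinct cells. Thus $\tau\to0$ in (A.5), and the risk is at least $tS_N\|\chi\|^2$. Let $\epsilon\to0$ and then $\|\chi\|\to1$.

*Step 4: Theorem 3.2.* Fix $N<\gamma d$ and a smooth $W$ with compact support in the open cube. Take $J=\lceil(n\epsilon)^{2/d}\log n\rceil$ and the radius $c_WJ^{-\beta}$. For a small enough constant $c_W$, all realizations of $g^\pm$ lie in $\mathcal C_\beta$. The radius is $\epsilon^{1/(\gamma d)+o(1)}$, so $\epsilon\|\nu\|\to0$ and $\omega\to0$. Also $J^d\ge n$, because $a<1/2$.

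Consider a cell with $l\ge2$ design points $\mathbf x_i$, and put $v_i=W_c(\mathbf x_i)$. Relative to $\varphi^{\otimes l}$, its responses have densities
$$p^\pm(\mathbf y)=\int\prod_{i=1}^l\Bigl\{(1-\epsilon)e^{uv_iy_i-u^2v_i^2/2}+\epsilon\frac{q^\pm_{\mathbf x_i}(y_i)}{\varphi(y_i)}\Bigr\}\,\bigl(\pi\pm t\chi(\mathbf x_c)\nu\bigr)(du).$$
Since $\sup_j|m_j|\le C_N$, the functions $q^\pm_{\mathbf x}/\varphi$ are uniformly bounded in $L_2(\varphi)$. When the product is expanded, the terms that contain a contaminating density therefore have total $L_2(\varphi^{\otimes l})$ norm at most $C^l\epsilon$. The remaining terms of $p^+$ and $p^-$ have a difference with squared norm at most
$$4t^2\iint e^{uu'\sum v_i^2}\,\nu(du)\nu(du')=4t^2\sum_j\frac{m_j^2\,(\sum_i v_i^2)^j}{j!}\le Ce^l\epsilon^2 .$$

Both mixing laws dominate $\pi/2$, and $\pi$ is symmetric. Jensen's inequality gives $p^-\ge\frac12(1-\epsilon)^le^{-l/2}$. Hence the $\chi^2$ divergence for the cell, and so its squared Hellinger distance, is at most $C^l\epsilon^2$.

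Sum over cells and average over the design. The squared Hellinger distance between the two laws of the sample is at most
$$J^d\epsilon^2\sum_{l\ge2}\frac{(Cn/J^d)^l}{l!}\le\frac{Cn^2\epsilon^2}{J^d}\to0 .$$
Finally, $T(g^\pm)$ has mean $\pm(1+o(1))\,\epsilon S_N\|\chi\|^2\int W$ and variance at most $J^{-d}=o(\epsilon^2)$. Apply (A.5) and Minkowski's inequality. Then let $\|\chi\|\to1$ and $\int W\to1$. □

**Proof of the upper bounds in Theorems 3.1 and 3.2.** We split the sample in two and write $n$ for the size of each half. This affects only terms that will be negligible.

*Step 1: a one-step estimator.* Choose a dyadic length $w_0$ with $w_0^\beta=o(\epsilon)$ and $1/(nw_0)=o(\epsilon^2)$. Let $\mathcal B$ consist of the constant function and, for each coordinate, the Haar wavelets with support length $w\ge w_0$. This system is orthonormal and has $O(1/w_0)$ elements. The projection of $g_0$ onto its span is uniformly within $O(w_0^\beta)$ of $\Pi g_0$.

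Let $\widetilde g$ be a pilot computed from the first half, and put $\Delta=g_0-\widetilde g$. From the second half, form $\widehat g=\sum_{b\in\mathcal B}\widehat\theta_b\,b$, where
$$\widehat\theta_b=\int\widetilde g\,b+\frac1n\sum_{i=1}^n\psi_N\bigl(Y_i-\widetilde g(\mathbf X_i)\bigr)\,b(\mathbf X_i).$$
Given the pilot, the variances add up to $o(S_N^2\epsilon^2)$, and
$$\mathbb E\widehat\theta_b=\int\{g_0+h(\Delta)-\Delta+e\}\,b,\qquad |e|\le\epsilon S_N+\epsilon|h(\Delta)| . \tag{A.7}$$
By Bessel's inequality, the conditional root mean squared error is at most
$$(1+o(1))\,\epsilon S_N+\|h(\Delta)-\Delta\|+\epsilon\|h(\Delta)\| . \tag{A.8}$$

*Step 2: Theorem 3.1.* For a), take $\widetilde g=0$ and $N=2k_\epsilon-1$, and combine (A.3) with (A.8).

For b), use the estimator from a) as the pilot. At each point it is a fixed linear combination of $d+1$ normalized sums over bins. Its bias is uniformly $O(\epsilon\sqrt L)$. By Bernstein's inequality, each fixed $L_p(\mathbb P)$ norm of its random error is uniformly $O(\sqrt{L/(nw_0)})$. Since $|h(u)-u|\le C|u|^{N+2}$ for all real $u$,
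$$\bigl(\mathbb E\|h(\Delta)-\Delta\|^2\bigr)^{1/2}\le C(r+\epsilon\sqrt L)^{N+2}=o(\epsilon).$$
Also $\mathbb E\|h(\Delta)\|^2\to0$. Now (A.8) gives the result.

*Step 3: a reduction for Theorem 3.2.* As $S_N$ is non-decreasing, we may take the least odd $N$ with $N+1>\gamma(d+1)$. Since $\gamma<1/2$, we have $N\le d$. Take $w_0\asymp\epsilon^{1/\beta}/\log n$.

For the pilot, clip the responses at $\pm\log n$ and average them over dyadic cubes of side $s_*\asymp n^{-1/(2d)}$, using zero on empty cubes. By Bernstein's inequality, there is a $c\in(0,a)$ such that $\|\Delta\|_\infty\le n^{-c}$ with probability $1-o(1/n)$. We project the final estimator onto the unit ball of $L_2$, which contains $\Pi g_0$. The exceptional event then contributes $o(\epsilon^2)$ to the squared risk, so we condition on a pilot outside it.

Fix an integer $D>\max(N,1/c)$. By (A.2),
$$h(\Delta)-\Delta=\sum_{N+2\le j\le D,\ j\text{ odd}}c_j\Delta^j+O(1/n).$$
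In view of (A.7), it suffices to estimate each vector $(\int\Delta^jb)_{b\in\mathcal B}$ with root mean squared error $o(\epsilon)$, and to subtract $c_j$ times that estimate from $(\widehat\theta_b)$.

*Step 4: correction by pairs.* For odd $j$, the polynomial
$$P(u,v)=u^j+v^j-(u-v)^{j-1}(u+v)=\sum_{i=1}^{j-1}a_iu^iv^{j-i}$$
has no pure powers. By linear independence of the Hermite polynomials, there are bounded functions $K_i$ with $\mathbb E\{K_i(Z)H_l(Z)\}=i!\,\mathbb I\{l=i\}$ for $0\le l\le D$. Under (5),
$$\mathbb E\{K_i(Y-\widetilde g(\mathbf X))\mid\mathbf X\}=\Delta(\mathbf X)^i+O(\epsilon).$$
For distinct observations $l$ and $l'$, put
$$G_{ll'}=\sum_{i=1}^{j-1}a_i\,K_i\bigl(Y_l-\widetilde g(\mathbf X_l)\bigr)\,K_{j-i}\bigl(Y_{l'}-\widetilde g(\mathbf X_{l'})\bigr).$$
This variable is bounded. Each factor has conditional mean $O(n^{-c})$, so
$$\mathbb E(G_{ll'}\mid\mathbf X_l,\mathbf X_{l'})=P\bigl(\Delta(\mathbf X_l),\Delta(\mathbf X_{l'})\bigr)+O(\epsilon n^{-c}).$$

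For each support length $w$, choose a dyadic $s\asymp(n^2\epsilon^2w)^{-1/d}\log n$. The constant function is assigned $w=1$. For large $n$ we have $n\epsilon^2w_0\ge1$, and hence $s\le s_*$. Thus $\widetilde g$ is constant on each dyadic cube of side $s$, and $\Delta$ satisfies the Hölder condition there. Write $l\sim l'$ when $\mathbf X_l$ and $\mathbf X_{l'}$ share such a cube, and define
$$T_b=\frac{s^{-d}}{n(n-1)}\sum_{l\ne l',\ l\sim l'}b(\mathbf X_l)\,G_{ll'} .$$

The Hoeffding decomposition gives $\operatorname{Var}T_b\le C(1/n+s^{-d}/n^2)$. There are $O(1/w)$ functions at level $w$ and $O(\log n)$ levels. Since $d\ge2$, the total variance is at most
$$C/(nw_0)+C\epsilon^2(\log n)^{1-d}=o(\epsilon^2).$$

Let $A_s$ denote averaging over cubes of side $s$. Let $F_s(\mathbf x)$ be the average of $\{\Delta(\mathbf x)-\Delta(\mathbf x')\}^{j-1}\{\Delta(\mathbf x)+\Delta(\mathbf x')\}$ over $\mathbf x'$ in the cube of $\mathbf x$. Then
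$$\mathbb ET_b=\int\bigl(\Delta^j+A_s\Delta^j-F_s+e_s\bigr)\,b,\qquad |e_s|\le C\epsilon n^{-c}.$$
There are two cases.

- If $s<w$, then $b$ is constant on the cubes, so $\int bA_s\Delta^j=\int b\Delta^j$. We use $T_b/2$. Here $|F_s|\le Cs^{\beta(N+1)}$.
- If $s\ge w$, then $\int bA_s\Delta^j=0$, and we use $T_b$. Here $F_s$ varies by at most $Cw^\beta s^{\beta N}$ as the coordinate of $b$ moves through its support, on which $b$ has mean zero.

In both cases, Bessel's inequality bounds the Euclidean norm of the bias at level $w$ by $C\{\min(s,w)s^N\}^\beta+C\epsilon n^{-c}$. Put $\lambda=(N+1)/(d+1)\le1$. Then $\min(s,w)\le w^\lambda s^{1-\lambda}$, so
$$\{\min(s,w)\,s^N\}^\beta\le(ws^d)^{\beta\lambda}=\epsilon^{\lambda/\gamma+o(1)} .$$
Since $\lambda>\gamma$, the bias summed over all levels is $o(\epsilon)$. This proves b).

For the last assertion of Theorem 3.2, note that the best values of $N$ in a) and b) are both within 2 of $\gamma d$. Proposition 3.1 then gives $S_N=\sqrt{2\gamma d}+O(1)$ for each. □
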